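# The cost of the super-resolution factor in random Fourier sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many weighted Fourier measurements are needed to recover $k$ spikes with separation $\epsilon$, stably in the norm given by a Gaussian kernel of width $\sigma$, when the spikes may be closer than $\sigma$. Let $\rho$ be the super-resolution factor $\sigma/\epsilon$, clipped to $[1,\sqrt k]$. In fixed dimension $d$, and up to logarithmic factors, the ideal decoder succeeds with $k$ random measurements if $d=1$ and with $k\rho^d$ if $d\ge2$. For $d\ge2$ and $\sigma,\epsilon\le k^{-1/2}$, no non-adaptive choice of frequencies and no decoder improves on $k\rho^d$ by more than logarithms and an arbitrarily small power of $\rho$. The obstruction consists of spikes on an analytic curve whose complex continuation fills a square.**

## I. Introduction

Traonmilin, Keriven, Gribonval and Blanchard [14] showed that about $k^2$ random weighted Fourier measurements preserve a Gaussian kernel norm on differences of sums of $k$ Diracs. Their kernel width must satisfy $\sigma\le\epsilon/(2.4(\ln k+10))$. Later analyses require $\sigma\lesssim\epsilon/\sqrt{\ln k}$ and remain quadratic in $k$ [4], [9]. Nearly linear recovery guarantees are known when the sampled band resolves the spikes [11], [12]. For closer spikes, much is known about noise amplification (see e.g. [6]). The nearest sampling results for the Gaussian kernel bound leverage scores, with a ridge term in [2] and for sparse signals in 1D in [8].

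Here we ask how the *number* of measurements depends on $\sigma/\epsilon$ once this ratio exceeds 1. In 1D, only logarithmic factors are affected. In any fixed dimension $d\ge2$, each spike costs about $(\sigma/\epsilon)^d$ measurements, until $\sigma/\epsilon$ reaches $\sqrt k$. We prove the upper bound for an explicit frequency distribution, and a nearly matching lower bound when $\sigma,\epsilon\le k^{-1/2}$.

## II. Recovery of sums of close Diracs

Let $\mathcal B$ be the space of finite real measures on $\mathbb R^d$, and write $\hat x(\omega)=\int e^{i\omega\cdot t}dx(t)$. The model $\Sigma=\Sigma_{k,\epsilon}$ consists of the sums of at most $k$ Diracs with nonnegative amplitudes, located in $[-1,1]^d$ at mutual Euclidean distance at least $\epsilon>0$. We assume $k\ge2$.

Let $h(t)\propto e^{-|t|^2/(2\sigma^2)}$ with $\|h\|_2=1$. Set $\|x\|_h=\|h\star x\|_2$ and $d_h(x_0,\Sigma)=\inf_{x\in\Sigma}\|x_0-x\|_h$. A weighted Fourier operator has the form $Ax=(\hat x(\omega_l)/c_l)_{l\le m}$. The ideal decoder of [14] returns

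$$x^*\in\underset{x\in\Sigma}{\mathrm{argmin}}\ \|Ax-(Ax_0+e)\|_2. \tag{1}$$

The restricted isometry property (RIP) with constant $\delta$ means that

$$(1-\delta)\|x\|_h^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_h^2\qquad\text{for all }x\in\Sigma-\Sigma. \tag{2}$$

Our bounds depend on the clipped super-resolution factor

$$\rho=\min\big(\sqrt k,\ \max(1,\sigma/\epsilon)\big).$$

Let $L=\ln(k/\delta)$ and $\Omega=\lceil C_1\rho\sqrt L\rceil$, where $C_1$ is a suitable constant depending on $d$. We use one of two probability densities $p$ on $[-\Omega,\Omega]^d$:

- **Harmonic sampling** ($d=1$): $p(u)\propto1/(1+|u|)$.
- **Flat sampling** ($d\ge2$): $p$ is uniform.

The operator $A_\rho$ is obtained by drawing $u_1,\dots,u_m$ independently from $p$ and setting $\omega_l=u_l/(\sqrt2\sigma)$ and $c_l^2=m\,p(u_l)/\gamma(u_l)$, where $\gamma$ is the standard Gaussian density. The idea of flattening the frequency distribution comes from [2], [8].

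To analyze $A_\rho$, we expand $\hat x$ in Gaussian wave packets, which can be viewed as spikes at complex positions. However close the spikes are, the significant coefficients occupy a volume of only $k\,\mathrm{polylog}(k)$ (Appendix A). A concentration inequality for $\ell_1$ balls then gives the following (Appendix B).

**Theorem 1.** *Let $0<\sigma\le1$, $\epsilon>0$ and $\delta,\nu\in(0,1/2]$. There is a constant $C$, depending only on $d$, such that if*

$$m\ \ge\ C\,\delta^{-2}L^{2d+3}\ln\frac1{\sigma\nu}\times\begin{cases}k&\text{for }d=1,\\ k\rho^d&\text{for }d\ge2,\end{cases} \tag{3}$$

*then $A_\rho$ satisfies (2) with probability at least $1-\nu$. Moreover, for each $x_0\in\mathcal B$, with probability at least $0.9-\nu$, the decoder (1) satisfies for every $e$*

$$\|x^*-x_0\|_h\le3\|e\|_2+10\,d_h(x_0,\Sigma). \tag{4}$$

In the other direction, we construct $k$ separated positions that carry almost $k$ independent signals, all concentrated near one prescribed frequency. This is possible as soon as $d\ge2$, and it yields our main result (Appendix C).

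**Theorem 2.** *Let $d\ge2$, $\theta\in(0,1)$, $\Gamma\ge1$ and $\sigma,\epsilon\le k^{-1/2}$. Assume one of the following.*

*(i) Some weighted Fourier operator with $m$ frequencies satisfies (2) with $\delta=1/2$.*

*(ii) There are $m$ random frequencies, with any joint law not depending on the signal, and a measurable decoder that knows them, such that for each $x_0\in\mathcal B$ the estimate $x^*$ computed from $(\hat x_0(\omega_l))_{l\le m}$ satisfies $\|x^*-x_0\|_h\le\Gamma d_h(x_0,\Sigma)$ with probability at least $2/3$.*

*Then, with $c>0$ depending only on $d$ and $\theta$,*

$$m\ \ge\ c\,\frac{k\,\rho^{\,d-\theta}}{\ln^{2d}(\Gamma k)}. \tag{5}$$

Theorem 1 with $\nu=0.1$ provides both (i) and (ii), with $\Gamma=10$. So in the range of Theorem 2 the exponents of $k$ and $\rho$ in (3) are optimal.

A wider kernel costs more because the same norm measures both the reconstruction error and the modeling error. High-frequency perturbations are tiny in $\|\cdot\|_h$, yet a difference of close spike trains can have nearly all of its $h$-energy at those frequencies.

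## III. Consequences and perspectives

For $\sigma\le\epsilon$, Theorem 1 gives the RIP with nearly $k$ measurements in every fixed dimension. Unlike those of [4], [9], [14], our bounds are not designed for large $d$.

For $d\ge2$ and $1\le\sigma/\epsilon\le\sqrt k$, we have $k\rho^d=(k\sigma^d)\,\epsilon^{-d}$. A low-pass filter that resolves $\epsilon$ uses about $\epsilon^{-d}$ samples. Random sampling keeps a fraction $k\sigma^d$ of that number, which is the volume of $k$ kernel supports.

Once $\epsilon\le\sigma/\sqrt k$, the cost saturates at $k^{1+d/2}$. In the plane, $k^2$ measurements thus suffice for every $\epsilon$, up to logarithms. They are also nearly necessary in this saturated regime if $\sigma\le k^{-1/2}$.

The proof of Theorem 2 also says where to sample. When $\rho$ exceeds a suitable power of $\ln k$, almost $k$ frequencies are needed in every ball of radius about $\sqrt{\ln k}/\sigma$ in a shell at distance almost $\rho/\sigma$ from the origin. A distribution with Gaussian tails at scale $1/\sigma$, such as that of [14], rarely reaches this shell.

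Three questions remain open. Can the factor $\rho^{-\theta}$ in (5) be removed? Does a practical algorithm attain (3)? How much can adaptive sampling save?

## Appendix A. Wave packets seen by $k$ spikes

In the appendices, $C$ and $c$ are positive constants depending only on $d$, and also on $\theta$ in Appendix C. The product $z\cdot w$ involves no conjugation.

Divide all positions by $\sqrt2\sigma$. The domain becomes $[-D,D]^d$ and the separation becomes $\Delta$, where

$$D=\frac1{\sqrt2\sigma},\qquad\Delta=\frac\epsilon{\sqrt2\sigma}.$$

Now $\|x\|_h=\|\hat x\|$, where $\|\cdot\|$ is the norm of $L^2(\gamma)$, and the frequencies of $A_\rho$ have density $p$.

For $z=\xi+i\eta\in\mathbb C^d$, let $e_z(\omega)=\exp(iz\cdot\omega+i\xi\cdot\eta-|\eta|^2)$. For real $t$, $e_t$ is the Fourier transform of $\delta_t$. Direct computation gives

$$|e_z(\omega)|^2\gamma(\omega)=\gamma(\omega+2\eta),\qquad|\langle e_z,e_w\rangle|=e^{-|z-w|^2/2}.$$

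We use the Bargmann transform [3]. The map $f\mapsto\big(z\mapsto e^{|z|^2/2}\langle e_z,f\rangle\big)$ is an antilinear isometry from $L^2(\gamma)$ onto the space $\mathcal F$ of entire functions with $\|\Phi\|_{\mathcal F}^2=\pi^{-d}\int|\Phi|^2e^{-|z|^2}dz<\infty$. It sends $e_z$ to $\kappa_z(w)=e^{w\cdot\bar z-|z|^2/2}$. Furthermore $|\Phi(z)|\le e^{|z|^2/2}\|\Phi\|_{\mathcal F}$, and

$$f=\pi^{-d}\int\langle f,e_z\rangle e_z\,dz,\qquad\|f\|^2=\pi^{-d}\int|\langle f,e_z\rangle|^2dz. \tag{6}$$

For a finite set $T\subset\mathbb R^d$, let $P_T$ be the orthogonal projection onto $V_T=\mathrm{span}_{\mathbb C}\{e_t:t\in T\}$, and let $q_T(z)=\|P_Te_z\|\le1$. The transform maps $V_T^\perp$ onto the functions that vanish on $T$. Hence

$$q_T(z)=\min\{\|\Phi\|_{\mathcal F}:\Phi=\kappa_z\text{ on }T\}, \tag{7}$$

$$\mathrm{dist}(e_z,V_T)=\sqrt{1-q_T(z)^2}=\max\{|\Phi(z)|e^{-|z|^2/2}:\|\Phi\|_{\mathcal F}\le1,\ \Phi|_T=0\}. \tag{8}$$

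Translating $T$ and $z$ by the same real vector does not change $q_T(z)$.

**Lemma 1.** *Let $T\subset\mathbb R^d$ be a union of two $\Delta$-separated sets of at most $k$ points each. For every integer $n\ge1$ and every $z=\xi+i\eta$:*

*(a) $\int q_T^{2/n}\,dz\le2k(\pi n)^d$;*

*(b) $q_T(z)^{2/n}\le dn\sum_{t\in T}|z-t|^{-2}$;*

*(c) $q_T(z)\le Ck\,e^{-c|\eta|^2/\rho^2}$.*

*Proof.* The reproducing kernel of $\mathcal F$ is $e^{w\cdot\bar z}=(e^{w\cdot\bar z/n})^n$. By Aronszajn's theorem [1], the norm of a product of functions for a product of kernels is at most the product of their norms. Thus

$$\Big\|\prod_{j\le n}\Phi_j(\cdot/\sqrt n)\Big\|_{\mathcal F}\le\prod_{j\le n}\|\Phi_j\|_{\mathcal F}. \tag{9}$$

Since $\kappa_z=\kappa_{z/\sqrt n}(\cdot/\sqrt n)^n$, formulas (7) and (9) give $q_T(z)\le q_{T/\sqrt n}(z/\sqrt n)^n$. So it suffices to prove (a) and (b) for $n=1$ and arbitrary sets of at most $2k$ points.

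(a) Applying (6) to an orthonormal basis of $V_T$ gives $\int q_T^2=\pi^d\dim V_T$.

(b) We may assume $S:=\sum_t|z-t|^{-2}<1$. The Weierstrass factor $\mathcal E(s)=(1-s)e^s$ satisfies $|\mathcal E(s)|^2=(1-2\Re s+|s|^2)e^{2\Re s}\le e^{|s|^2}$. Set

$$\Phi(w)=\kappa_z(w)\prod_{t\in T}\mathcal E\Big(\frac{(w-z)\cdot\overline{(t-z)}}{|t-z|^2}\Big).$$

This function vanishes on $T$, and $\Phi(z)=e^{|z|^2/2}$. Also $|\Phi(w)|^2e^{-|w|^2}\le e^{-(1-S)|w-z|^2}$, so $\|\Phi\|_{\mathcal F}^2\le(1-S)^{-d}$. By (8), $1-q_T(z)^2\ge(1-S)^d\ge1-dS$.

(c) If $\rho=\sqrt k$, take $n=\lfloor|\eta|^2/(2edk)\rfloor$. Then $q_T(z)\le e^{-n/2}$, by (b) if $n\ge1$ and trivially if $n=0$.

Otherwise $\Delta\ge1/(\sqrt2\rho)$, and we use an Ingham-type argument [10]. We may assume $\xi=0$. Put $z'=z/\sqrt2$ and write $T/\sqrt2=T_1\cup T_2$, where each $T_j$ is $1/(2\rho)$-separated. Let

$$\psi(w)=\prod_{a=1}^d\Big(\frac{\sin(M\rho w_a)}{M\rho w_a}\Big)^{d+1}.$$

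For a large constant $M$, a packing bound gives $\sum_{t'\in T_j\setminus\{t\}}|\psi(t-t')|\le1/2$ for all $t\in T_j$. On $\mathbb R^d$ we have $|\kappa_{z'}|=e^{-|\eta|^2/4}$. By diagonal dominance, $\kappa_{z'}$ is therefore interpolated on $T_j$ by a sum $\sum_tb_t\psi(\cdot-t)$ with $|b_t|\le2e^{-|\eta|^2/4}$. Since $|\psi(w-t)|\le e^{C\rho|\Im w|}$, the interpolant $\Phi_j$ of minimal norm satisfies

$$\|\Phi_j\|_{\mathcal F}\le\min\big(1,\ 2ke^{C\rho^2-|\eta|^2/4}\big).$$

The function $(\kappa_{z'}\Phi_1+\kappa_{z'}\Phi_2-\Phi_1\Phi_2)(\cdot/\sqrt2)$ equals $\kappa_z$ on $T$. By (7) and (9), $q_T(z)\le6ke^{C\rho^2-|\eta|^2/4}$. This proves (c) when $|\eta|^2\ge8C\rho^2$. For smaller $\eta$, use $q_T\le1$. ∎

## Appendix B. Proof of Theorem 1

We use the following case of [5, Theorem 1.1], in which all constants are absolute. Let $X^{(1)},\dots,X^{(m)}$ be independent copies of a random vector $X\in\mathbb C^N$ with $\|X\|_\infty\le1$. Let $0<\delta'<c$ and $m\ge C\delta'^{-2}s\ln(eN)\ln^2(s/\delta')$. Then, with probability at least $1-2e^{-\delta'^2m/s}$,

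$$\Big|\frac1m\sum_l|v\cdot X^{(l)}|^2-\mathbb E|v\cdot X|^2\Big|\le C\delta'\quad\text{whenever }\|v\|_1\le\sqrt s\text{ and }\mathbb E|v\cdot X|^2\le1. \tag{10}$$

**Step 1: the significant coefficients.** Let $x\in\Sigma-\Sigma$ have support $T$ and $\|x\|_h=1$. Put

$$F=\hat x\sqrt\gamma,\qquad E_z=e_z\sqrt\gamma,\qquad b(z)=\pi^{-d}\langle\hat x,e_z\rangle.$$

Then $\|A_\rho x\|_2^2=\frac1m\sum_l|F(\omega_l)|^2/p(\omega_l)$ and $|E_z(\omega)|\le e^{-|\omega+2\eta|^2/4}$. We have $|b|\le q_T$ and $\int|b|^2\le1$. Lemma 1(a) with $n=2$ gives $\int|b|\le Ck$, so $F=\int b(z)E_z\,dz$ holds pointwise.

Let $\tau=e^{-KL}$, where $K=K(d)$ is fixed in Step 2, and let $Z=\{q_T>\tau\}$. Markov's inequality and Lemma 1(a) with $n=\lceil KL\rceil$ give

$$\mathrm{vol}(Z)\le Ck(KL)^d. \tag{11}$$

If $d=1$, integrating Lemma 1(b) in $\xi$ with the same $n$ gives

$$\mathrm{length}\{\xi:\xi+i\eta\in Z\}\le CkKL/|\eta|. \tag{12}$$

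Lemma 1(a) with $n=4$ gives $\int_{Z^c}|b|\le Ck\sqrt\tau$. Finally, by (b) with $n=1$ and by (c), $Z$ is contained in

$$\mathcal K=\{z:|\xi|\le C(D+\sqrt k/\tau),\ |\eta|\le C\rho\sqrt{KL}\},$$

a set that does not depend on $x$.

**Step 2: discretization.** Partition $\mathcal K$ into $N$ cells $\mathcal K_j$ of diameter at most $\tau/\mathrm{diam}\,\mathcal K$, using a cubic grid, and choose points $z_j\in\mathcal K_j$. Define

$$b_j=\int_{Z\cap\mathcal K_j}b,\qquad\tilde F=\sum_jb_jE_{z_j}.$$

On $\mathcal K$, the map $z\mapsto E_z$ is $(C\,\mathrm{diam}\,\mathcal K)$-Lipschitz into both $L^2(\mathbb R^d)$ and $L^\infty(\mathbb R^d)$. So $F-\tilde F$ has norm at most $Ck\sqrt\tau$ in both spaces.

Take $C_1$ to be a large multiple of $\sqrt K$. Then the $L^2$ norm of $\tilde F$ outside $[-\Omega,\Omega]^d$ is at most $Cke^{-\Omega^2/32}\le Ck\sqrt\tau$, and $\sup1/p\le C(KkL)^d$. Since $\tau=(\delta/k)^K$, we can fix $K$ so large that

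$$\Big|\,\|\tilde F\|_{L^2([-\Omega,\Omega]^d)}-1\Big|\le\frac\delta{20},\qquad\Big|\Big(\frac1m\sum_l\frac{|\tilde F(\omega_l)|^2}{p(\omega_l)}\Big)^{1/2}-\|A_\rho x\|_2\Big|\le\frac\delta{20}. \tag{13}$$

From now on $K$ is absorbed into the constants. In particular $\ln(eN)\le C(L+\ln(1/\sigma))$.

**Step 3: concentration on unit cubes.** Split $[-\Omega,\Omega]^d$ into unit cubes $Q$ with centers $\omega_Q$, and set

$$w_Q(z)=e^{-|\omega_Q+2\eta|^2/8},\qquad\lambda_Q^2=\int|b|^2w_Q+\int_Q|\tilde F|^2,\qquad M_{Q,j}=\sup_Q\frac{|E_{z_j}|}{\sqrt p}.$$

Since $\sum_Qw_Q\le C$, we have $\sum_Q\lambda_Q^2\le C$. For $z\in\mathcal K_j$ we have $M_{Q,j}\le Cw_Q(z)\sup_Qp^{-1/2}$. By Cauchy–Schwarz,

$$\Big(\sum_j|b_j|M_{Q,j}\Big)^2\le C\lambda_Q^2\,\sup_Q\frac1p\,\int_Zw_Q. \tag{14}$$

For $d\ge2$, (11) bounds the right side of (14) by $s\lambda_Q^2$, with $s=Ck\rho^dL^{3d/2}$.

For $d=1$, use (12) where $|\eta|\ge|\omega_Q|/4$. Elsewhere use (11) together with $w_Q\le e^{-\omega_Q^2/32}$. This gives $\int_Zw_Q\le CkL/(1+|\omega_Q|)$. As $\sup_Q1/p\le CL(1+|\omega_Q|)$, the right side of (14) is at most $s\lambda_Q^2$, now with $s=CkL^2$.

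Apply (10) with $\omega$ drawn from $p$ and

$$X_j=\frac{1_Q(\omega)E_{z_j}(\omega)}{M_{Q,j}\sqrt{p(\omega)}},\qquad v_j=\frac{b_jM_{Q,j}}{\lambda_Q}.$$

The vector $X$ does not depend on $x$, and $v$ satisfies both constraints in (10). Let $\delta'$ be a small multiple of $\delta$. By (3) and a union bound over the cubes, with probability at least $1-\nu$, all $x$ and all $Q$ satisfy

$$\Big|\frac1m\sum_{\omega_l\in Q}\frac{|\tilde F(\omega_l)|^2}{p(\omega_l)}-\int_Q|\tilde F|^2\Big|\le C\delta'\lambda_Q^2.$$

These errors sum to at most $\delta/2$. Together with (13), this proves (2).

**Step 4: recovery.** This step is standard. A best approximation $\bar x\in\Sigma$ of $x_0$ exists, because nonnegative amplitudes are bounded by the $h$-norm. On the event (2), a minimizer in (1) exists for the same reason.

We have $\mathbb E\|A_\rho(x_0-\bar x)\|_2^2\le d_h(x_0,\Sigma)^2$. So $\|A_\rho(x_0-\bar x)\|_2\le\sqrt{10}\,d_h(x_0,\Sigma)$ with probability at least $0.9$. By (2) and the minimality of $x^*$,

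$$\|x^*-\bar x\|_h\le\sqrt2\,\|A_\rho(x^*-\bar x)\|_2\le2\sqrt2\,\big(\|A_\rho(x_0-\bar x)\|_2+\|e\|_2\big).$$

The triangle inequality gives (4). ∎

## Appendix C. Proof of Theorem 2

Put $\beta=\theta/(d+1)$ and $\alpha=1/(2+\beta)<1/2$. Let $\mathbb D$ be the open unit disc.

### 1. An analytic curve that fills a square

We use Dyn'kin's interpolation theorem [7]. Let $E\subset\partial\mathbb D$ be closed and porous, meaning that every arc $I$ contains a point at distance at least $c|I|$ from $E$. Then, for $0<\alpha<1$, every $\alpha$-Hölder function on $E$ extends to a function that is holomorphic in $\mathbb D$ and $\alpha$-Hölder on $\overline{\mathbb D}$.

Analytic Peano curves go back to Salem and Zygmund [13]. We need one whose square has constant imaginary part.

**Lemma 2.** *There is an $\alpha$-Hölder map $G:\overline{\mathbb D}\to\mathbb C^2$, holomorphic in $\mathbb D$ and real on $(-1,1)$, such that $G(\partial\mathbb D)\supset[0,1]^2+i(1,0)$.*

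*Proof.* Start from a closed arc of the open upper half circle. Repeatedly replace each arc by four equally spaced disjoint subarcs of relative length $2^{-1/\alpha}<1/4$. This defines a Cantor set $E$ whose points have addresses in $\{1,2,3,4\}^{\mathbb N}$.

Let $\varphi$ send each point of $E$ to the point of $[0,1]^2+i(1,0)$ with the same address in the dyadic subdivision of the square. This map is onto. If two addresses first differ at digit $n$, the points are at least $c2^{-n/\alpha}$ apart and their images are at most $C2^{-n}$ apart. So $\varphi$ is $\alpha$-Hölder.

Extend $\varphi$ to the mirror image of $E$ by $\varphi(\bar\zeta)=\overline{\varphi(\zeta)}$. The union of the two Cantor sets is porous, so Dyn'kin's theorem, applied to each coordinate, gives an extension $G_0$. Take $G(s)=\frac12\big(G_0(s)+\overline{G_0(\bar s)}\big)$. ∎

### 2. Many signals near one frequency

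**Lemma 3.** *Let $d\ge2$, $\sigma\le k^{-1/2}$, $0<\tau\le1/4$ and $\Lambda=\ln(k/\tau)$. For suitable constants, put*

$$r_0=C\sqrt\Lambda,\qquad R_*=(c\rho/\Lambda)^{1/(1+\beta)}.$$

*Let $B$ be a ball of radius $r_0$ whose center $\omega_0$ satisfies $2\le|\omega_0|\le R_*$. Then there are a $2\Delta$-separated set $T\subset(-D,D)^d$ of at most $k$ points and a subspace $W\subset V_T$ such that*

$$\dim W\ge\frac{ck}{\rho^\beta\Lambda},\qquad\|1_{B^c}f\|\le\tau\|f\|\quad\text{for all }f\in W.$$

*Proof.* Put $\eta_0=-\omega_0/2$, $R=|\eta_0|\ge1$ and $\tau'=\tau/(8\sqrt k)$. Embed $\mathbb R^2$ isometrically in $\mathbb R^d$ so that $(1,0)$ goes to $\eta_0/R$, and extend this embedding complex-linearly. Let $g=RG$, let $H\ge1$ be a Hölder constant of $G$, and let $r=(HR)^{-1/\alpha}$.

*Complex targets.* Let $M$ be a large constant. For each $\xi\in(M\mathbb Z)^2\cap[0,R]^2$, choose $\zeta\in\partial\mathbb D$ with $g(\zeta)=\xi+i\eta_0$. Set $s=(1-r)\zeta$ and $z=g(s)$, so that $|z-\xi-i\eta_0|\le1$. This gives at least $(R/M)^2$ targets $z$, at mutual distance at least $M-2$.

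*Real spikes.* Since $G$ is analytic and nonconstant, there is an interval $I\subset(-\frac12,\frac12)$ on which $|G(u)-G(u')|\ge c|u-u'|$. Take $n=\lceil C_2\Lambda R^{2+\beta}\rceil$ equally spaced points $s_j\in I$, where $C_2$ is a large constant. The set $T_0=\{g(s_j)\}$ is real, is $(cR/n)$-separated, and lies within distance $CR$ of the origin.

*The spikes approximate every target.* Let $\Phi$ vanish on $T_0$, with $\|\Phi\|_{\mathcal F}\le1$. Then $\Phi\circ g$ vanishes at every $s_j$, and $|\Phi\circ g|\le e^{|g|^2/2}$. Let $\mathcal P_s$ be the Poisson measure on $\partial\mathbb D$ for the point $s$. The Poisson–Jensen inequality gives

$$\ln|\Phi(z)|\le\frac12\int|g|^2d\mathcal P_s+\sum_{j\le n}\ln\Big|\frac{s-s_j}{1-s_js}\Big|.$$

Since $\int g\,d\mathcal P_s=z$ and $2\alpha<1$,

$$\int|g|^2d\mathcal P_s-|z|^2=\int|g-g(s)|^2d\mathcal P_s\le H^2R^2\int|\zeta'-s|^{2\alpha}d\mathcal P_s(\zeta')\le CH^2R^2r^{2\alpha}=C.$$

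Each term of the sum over $j$ is at most

$$-\frac{(1-s_j^2)(1-|s|^2)}{2|1-s_js|^2}\le-\frac r6.$$

By (8), $\mathrm{dist}(e_z,V_{T_0})\le Ce^{-nr/6}$. This is at most $\tau'$ when $C_2$ is large.

*Copies.* We will fix $C_2$ first and then take the constant in $R_*$ small. The inequality $1\le R\le R_*$ then forces $\rho>1$, hence $\Delta\le1/\rho$. It also gives $cR/n\ge2/\rho\ge2\Delta$ and $n\le\rho^2\le k$.

Take $J=\lfloor k/n\rfloor$ real translates of $T_0$ and of its targets, along a planar square grid whose step is a large multiple of $R$. Their union $T$ is $2\Delta$-separated, and all targets remain at mutual distance at least $M-2$. The set $T$ lies within distance $CR\sqrt J\le C\sqrt{k/C_2}$ of the origin. For large $C_2$ this is less than $\sqrt{k/2}\le D$. The number of targets is

$$N\ge J(R/M)^2\ge\frac{ck}{\rho^\beta\Lambda},$$

and $N\le4JR^2\le k$.

*The subspace.* For $M$ large, the off-diagonal entries in each row of the Gram matrix of the targets' $e_z$ have total modulus at most $1/2$. So these functions are independent, and every unit vector $w=\sum a_ze_z$ has $\|a\|_1\le\sqrt{2k}$.

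Each $|e_z|^2\gamma$ is a standard Gaussian density centered within distance 2 of $\omega_0$. Thus $\|1_{B^c}e_z\|\le\tau'$ for a suitable $r_0=C\sqrt\Lambda$. It follows that $\|w-P_Tw\|\le\tau/4$ and $\|1_{B^c}w\|\le\tau/4$. The image $W$ of this span under $P_T$ has dimension $N$ and satisfies the claim. ∎

### 3. Each ball must contain many frequencies

Apply Lemma 3 with $\tau=c/(\Gamma k^3)$ for a small constant $c$, so that $\Lambda\le C\ln(\Gamma k)$. Let $N=\dim W$, let $3B$ be the concentric ball of radius $3r_0$, and assume $|\omega_0|>3r_0$. Let $m_B$ be the number of the $2m$ points $\pm\omega_l$ that lie in $3B$. We claim that

$$\mathbb E\,m_B\ge N/2, \tag{15}$$

where in case (i) the frequencies are deterministic.

**Case (i).** Let $\mu=\frac12\sum_lc_l^{-2}(\delta_{\omega_l}+\delta_{-\omega_l})$. We first show that

$$\tfrac12\|f\|^2\le\int|f|^2d\mu\le\tfrac32\|f\|^2\quad\text{for }f(\omega)=\sum_{t\in T}(a_t+ib_t\,u\cdot\omega)e^{it\cdot\omega}, \tag{16}$$

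for every $u\in\mathbb R^d$ and all complex $a_t,b_t$.

If the coefficients are real, $f$ is the limit as $M\to\infty$, pointwise and in $L^2(\gamma)$, of the Fourier transforms of

$$\sum_t(M+a_t)\delta_{t+b_tu/M}-\sum_tM\delta_t.$$

These measures lie in $\Sigma-\Sigma$ for large $M$, so (2) gives (16). In general, write $f=f_1+if_2$, where $f_1$ and $f_2$ have real coefficients. The cross term in $|f|^2$ is odd, while $\mu$ and $\gamma$ are even, so (16) follows.

Now let $f\in W$ have norm 1. By (6), Lemma 1(a), Lemma 1(c) and $|\omega_0|\le\sqrt k$,

$$\big\||\omega-\omega_0|^2f\big\|\le C\int q_T(z)(k+|\eta|^2)\,dz\le C\sup_z\big(q_T^{1/2}(k+|\eta|^2)\big)\int q_T^{1/2}\le Ck^3.$$

Applying Cauchy–Schwarz on $B^c$, we obtain

$$\big\||\omega-\omega_0|f\big\|^2\le r_0^2+C\tau k^3\le2r_0^2.$$

If $m_B<N$, we can choose such an $f$ that vanishes at every atom of $\mu$ in $3B$. Applying (16) to $f$ and to each coordinate of $(\omega-\omega_0)f$ gives

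$$\frac12\le\int|f|^2d\mu\le\frac1{9r_0^2}\int|\omega-\omega_0|^2|f|^2d\mu\le\frac1{9r_0^2}\cdot\frac32\cdot2r_0^2=\frac13.$$

This contradiction proves (15).

**Case (ii).** Write $f^\sharp(\omega)=f(\omega)+\overline{f(-\omega)}$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $B$ and supported in $3B$. For $f\in W$, define a real measure $x_f$ on $T$ and a real Schwartz function $y_f$ by

$$\hat x_f=f^\sharp,\qquad\hat y_f=(\chi f)^\sharp.$$

Both depend real-linearly on $f$. Since $3B$ and $-3B$ are disjoint,

$$\|y_f\|_h=\sqrt2\,\|\chi f\|\ge\|f\|,\qquad\|y_f-x_f\|_h\le2\tau\|f\|.$$

Draw $f$ uniformly from the unit ball of $W$, independently of the frequencies and of any randomness in the decoder. Let $x_0=M\sum_{t\in T}\delta_t+y_f$, where $M$ is so large that $M\sum_t\delta_t+x_f\in\Sigma$ for every $f$ in that ball. Then $d_h(x_0,\Sigma)\le2\tau$.

Condition on the frequencies and on the decoder's randomness, and suppose $m_B<N$. Some unit vector $v\in W$ vanishes at all the points $\pm\omega_l$ in $3B$. The data, and hence the output, are constant on each line $f+\mathbb Rv$. On such a line, the successfully decoded points therefore form a set of diameter at most $4\Gamma\tau$.

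The volumes of the unit balls of $\mathbb R^{2N-1}$ and $\mathbb R^{2N}$ have ratio at most $N$, because the second ball contains a double cone over the first. So the conditional probability of success is at most $4\Gamma\tau N\le1/6$. The overall probability of success is at least $2/3$. Hence $\mathbb P(m_B\ge N)\ge1/2$, which proves (15).

### 4. Counting the balls

Suppose first that $R_*\ge12r_0$. The shell $R_*/2\le|\omega_0|\le R_*$ contains at least $c(R_*/r_0)^d$ centers whose balls $3B$ are disjoint. Summing (15) over them gives

$$m\ge\frac{ck}{\rho^\beta\Lambda}\Big(\frac{R_*}{r_0}\Big)^d. \tag{17}$$

If $R_*<12r_0$, then (17) follows from $m\ge k/2$, which we now check. Since $d\ge2$ and $\epsilon\le k^{-1/2}$, the domain contains $k$ points with the required separation. If $2m<k$, some nonzero real measure on these points has zero measurements, which contradicts (i).

For (ii), draw the $k$ amplitudes uniformly in $[0,1]^k$. The modeling error is zero, so success means exact recovery. For fixed frequencies and decoder, this happens for at most one point on each line parallel to that null measure. Success thus has probability zero, which contradicts (ii).

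So (17) holds in all cases. Substituting the values of $R_*$ and $r_0$ gives

$$m\ge c\,k\,\rho^{\,d-(d+1)\beta}\,\Lambda^{-1-3d/2}.$$

Since $(d+1)\beta=\theta$ and $1+3d/2\le2d$, this implies (5). ∎
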